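# Elliptic control problems with a tight bound on the gradient: transport limit and ridge energy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the optimal control of the Poisson equation on a smooth domain in two or three dimensions, with control bounds $a<0<b$ and the state constraint $|\nabla y|\le\delta$, as $\delta\to0$. For every desired state $y_0\in C^{2,1}$, with no condition on its sign or its zero set, the optimal value is $\frac12\|y_0\|^2-W\delta+\alpha^{2/3}E\,\delta^{5/3}+o(\delta^{5/3})$. Here $\alpha$ is the weight of the control cost, $W$ is an optimal transport cost, and $E\ge0$ is an explicit integral over the ridge of the Kantorovich potential. If $E>0$, the control concentrates on this ridge, and its values are distributed like those of a parabolic profile. We also expand the total mass of the multiplier. An example shows that $C^{2,1}$ cannot be replaced by $C^{2,\theta}$ for any $\theta<1$.

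**Mathematics Subject Classification (2020):** 49J20, 49K20, 49Q22, 35B25

**Keywords:** Elliptic optimal control problem, gradient constraints, optimal transport, singular perturbation

## 1 Introduction

A pointwise bound on the temperature gradient is a simple way to limit thermal stresses during cooling. Deckelnick, Günther and Hinze [7] analyze a finite element method for a model problem of this kind, with a fixed bound $\delta$. The more fragile the material, the smaller $\delta$ has to be. We therefore ask where the optimal control acts, and how much it can achieve, when $\delta$ is small.

We answer this for the continuous problem of [7], with the Laplacian as state operator and control bounds $a<0<b$. To leading order the state is $\delta\phi$, where $\phi$ maximizes $\int_\Omega y_0\phi$ among the 1-Lipschitz functions vanishing on $\partial\Omega$. Let $W$ be the maximal value. In general $\nabla\phi$ jumps across a set $\Sigma\subset\{y_0\neq0\}$, the ridge, and the optimal state has to round off this ridge. For $y_0\in C^{2,1}(\bar\Omega)$ we prove in Theorem 4.2 that the optimal control $u_\delta$ satisfies

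$$
J(u_\delta)=\frac12\|y_0\|^2-W\delta+\frac{\alpha^{2/3}\delta^{5/3}}5\int_\Sigma|y_0|^{1/3}\Big(\frac32\,|[\nabla\phi]|\Big)^{5/3}d\mathcal H^{d-1}+o(\delta^{5/3}).
$$

The same theorem gives the limit of $\delta^{-5/3}u_\delta^2\,dx$, which is a measure on $\Sigma$, and two terms of the total mass of the multiplier. Nothing is assumed about the ridge or the active set. In Section 5 we show that the remainder after the linear term need not be $O(\delta^{5/3})$ if $y_0$ only belongs to $C^{2,\theta}$ for all $\theta<1$.

We now describe earlier work. Optimality conditions for gradient constraints are due to Casas and Fernández [5]. Error estimates are obtained in [7, 13, 17] and, together with regularity results, in [3] for one space dimension. All of these papers keep the bound fixed. The problem that defines $W$ is the Kantorovich dual of Monge's transport problem with free exchange of mass at the boundary; see [8, 19] for the general theory.

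Energies carried by the jumps of a unit gradient are familiar from the Aviles–Giga functional, where the cost is cubic in the jump [14]. Conti and De Lellis [6] and Poliakovsky [18] prove sharp upper bounds for that functional by mollifying a gradient of bounded variation, and we use their idea near the ridge. Two further difficulties arise here. The gradient bound must hold exactly, and the bounds on the variation of $\nabla\phi$ degenerate at the zeros of $y_0$. We handle them by a convolution of Lasry–Lions type [16] with a variable scale, followed by a double obstacle problem. Gigli and Mosconi [11] have used double obstacle problems to regularize Kantorovich potentials in a different setting. The class $C^{2,1}$ enters through a theorem of Ghisi and Gobbino [10] on roots of differentiable functions. We know of no earlier study of the limit $\delta\to0$ for this control problem.

## 2 Mathematical setting

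Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded domain with smooth boundary. Fix $\alpha>0$, $a<0<b$ and $y_0\in C^0(\bar\Omega)$, and put $K=\{u\in L^2(\Omega)\,|\,a\le u\le b\}$. For $\delta>0$ we consider

$$
\min_{u\in K}J(u)=\frac12\int_\Omega|y-y_0|^2+\frac\alpha2\int_\Omega|u|^2,\qquad
-\Delta y=u\ \text{in }\Omega,\quad y=0\ \text{on }\partial\Omega,\quad|\nabla y|\le\delta\ \text{in }\bar\Omega. \tag{2.1}
$$

The control $u=0$ is a Slater point, so the following holds; see [5] and [7, Theorem 2.1, Remark 2.2].

**Theorem 2.1.** *Problem (2.1) has a unique solution $u_\delta$, with state $y_\delta$. There are $p\in L^q(\Omega)$, $1<q<\frac d{d-1}$, and a measure $\mu_\delta\ge0$ concentrated on $\{|\nabla y_\delta|=\delta\}$ such that, with $\boldsymbol\mu_\delta=\delta^{-1}\nabla y_\delta\,\mu_\delta$,*

$$
-\int_\Omega p\,\Delta z=\int_\Omega(y_\delta-y_0)z+\int_{\bar\Omega}\nabla z\cdot d\boldsymbol\mu_\delta\quad\forall z\in W^{2,q'}\cap W_0^{1,q'},\qquad u_\delta=\operatorname{Proj}_{[a,b]}(-p/\alpha). \tag{2.2}
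$$

We write $f=y_0$, $\Omega_\pm=\{x\in\Omega\,|\pm f(x)>0\}$ and

$$
\varepsilon=(\alpha\delta)^{1/3},\qquad Z=\{z\in W^{1,\infty}(\Omega)\,|\,z=0\text{ on }\partial\Omega,\ |\nabla z|\le1\},\qquad W=\max_{z\in Z}\int_\Omega fz .
$$

A maximizer is called a *potential*. If $u$ is feasible with state $y=\delta z$, then

$$
J(u)=\frac12\|f\|^2-W\delta+\delta\varepsilon^2\Big(F_\varepsilon(z)+\frac\varepsilon{2\alpha}\|z\|^2\Big),\qquad
F_\varepsilon(z):=\frac1{\varepsilon^2}\Big(W-\int_\Omega fz\Big)+\frac\varepsilon2\int_\Omega|\Delta z|^2, \tag{2.3}
$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$.

Let $\rho$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and choose $r_0>0$ such that $\rho$ is smooth on $\{|\rho|\le3r_0\}$. Then $D^2\rho\le CI$ in $\{\rho>-3r_0\}$ in the sense of distributions. Each $z\in Z$ is 1-Lipschitz on $\bar\Omega$ and satisfies $|z|\le\rho$. With $N_\pm=\{x\in\bar\Omega\,|\pm f(x)\le0\}$ we define, for $x\in\mathbb R^d$,

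$$
z^+(x)=\min\Big\{\rho(x),\inf_{x'\in N_+}\big(z(x')+|x-x'|\big)\Big\},\qquad
z^-(x)=\max\Big\{-\rho(x),\sup_{x'\in N_-}\big(z(x')-|x-x'|\big)\Big\}.
$$

Replacing $(f,z)$ by $(-f,-z)$ exchanges the two constructions, so we mostly state results for one sign.

**Lemma 2.2.** *Let $z\in Z$.*

*(i) We have $z^-\le z\le z^+$ in $\bar\Omega$ and*

$$
W-\int_\Omega fz\ \ge\ \int_\Omega f_+(z^+-z)+\int_\Omega f_-(z-z^-), \tag{2.4}
$$

*where $f_\pm=\max(\pm f,0)$. Every potential satisfies $\phi=\phi^+=\phi^-$ in $\bar\Omega$.*

*(ii) Let $\rho(x)>-2r_0$, $s\le r_0$ and $B_s(x)\cap N_+=\emptyset$. Then $D^2z^+\le\frac CsI$ in $B_{s/2}(x)$, and $|\nabla z^+|=1$ wherever the gradient exists in this ball.*

*(iii) Any two potentials have the same gradient in $\Omega_+\cup\Omega_-$.*

*Proof.* We have $z\le z^+\le\rho$ in $\bar\Omega$ and $z^+=z$ on $N_+$, and similarly for $z^-$. Hence $z^++z^--z$ equals $z^\pm$ in $\Omega_\pm$ and $z$ elsewhere. It therefore belongs to $Z$, which gives (i).

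In (ii), $z^+$ is an infimum of functions with Hessian at most $\frac CsI$. Where $z^+$ is differentiable, it shares its gradient with a function attaining the infimum, and this gradient has length one.

The mean of two potentials is a potential. By (i) and (ii) all three have unit gradients a.e. in $\Omega_+\cup\Omega_-$, and (iii) follows. ∎

Thus $\phi$ is locally semiconcave in $\Omega_+$ and locally semiconvex in $\Omega_-$. The *ridge*

$$
\Sigma=\{x\in\Omega_+\cup\Omega_-\,|\,\phi\text{ is not differentiable at }x\}
$$

does not depend on the choice of $\phi$. We use the following standard facts [1, 2, 4].

**(S1)** The superdifferential $D^+w(x)$ of a semiconcave function is the convex hull of the limits of gradients at $x$, and $w(x+\xi)=w(x)+\min_{n\in D^+w(x)}n\cdot\xi+o(|\xi|)$. If $w_k\to w$ uniformly with a common semiconcavity constant and $x_k\to x$, then limits of elements of $D^+w_k(x_k)$ lie in $D^+w(x)$.

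**(S2)** Up to an $\mathcal H^{d-1}$-null set, $\Sigma$ is covered by countably many $C^1$ hypersurfaces. At $\mathcal H^{d-1}$-a.e. $x\in\Sigma$ the superdifferential of $\phi$ (in $\Omega_-$, the subdifferential) is a segment parallel to the normal $\nu(x)$. Its length $\sigma=|[\nabla\phi]|\in(0,2]$ satisfies $|\Delta\phi|\llcorner\Sigma=\sigma\,\mathcal H^{d-1}\llcorner\Sigma$.

**(S3)** Let $\lambda$ be a Radon measure, and let $\theta$ be the density of its absolutely continuous part with respect to $\mathcal H^{d-1}\llcorner\Sigma$. For $\mathcal H^{d-1}$-a.e. $x\in\Sigma$, the measures $s^{1-d}\lambda(x+s\,\cdot)$ converge weakly-$*$ to $\theta(x)\mathcal H^{d-1}\llcorner\nu(x)^\perp$ as $s\to0$.

On $\Sigma$ we define a width, a profile and an energy density by

$$
\ell=\Big(\frac{3\sigma}{2|f|}\Big)^{1/3},\qquad P_x(\tau)=\frac{f(x)}2\big(\ell(x)^2-\tau^2\big)_+,\qquad e=\frac15f^2\ell^5=\frac15|f|^{1/3}\Big(\frac{3\sigma}2\Big)^{5/3},
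$$

and we put $E=\int_\Sigma e\,d\mathcal H^{d-1}\in[0,\infty]$. Direct calculation gives

$$
e=\frac{|f|\sigma\ell^2}{10}+\frac{3\sigma^2}{10\,\ell}=\sigma|P_x(0)|-\frac12\int_{\mathbb R}P_x^2,\qquad\int_{\mathbb R}P_x^2=\frac43e. \tag{2.5}
$$

## 3 Construction of feasible states

In this section $f\in C^{2,1}(\bar\Omega)$, $f\not\equiv0$, and $\phi$ is a fixed potential. We extend $f$ to a compactly supported $C^{2,1}$ function on $\mathbb R^d$. Constants $c,C$ depend only on $\Omega$ and $f$. The first lemma reduces the construction to that of two barriers, each with a one-sided bound on its Laplacian.

**Lemma 3.1.** *Let $\psi_-\le\psi_+$ belong to $Z$. Suppose that $-\Delta\psi_-\le h_-$ and $\Delta\psi_+\le h_+$ as distributions, where $0\le h_\pm\in L^\infty(\Omega)$. Then there is $z\in Z\cap H^2(\Omega)$ with $\psi_-\le z\le\psi_+$ and $-h_+\le-\Delta z\le h_-$.*

*Proof.* We use the Lewy–Stampacchia penalization, cf. [15]. Let $\Theta$ be Lipschitz and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. The monotone problem

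$$
-\Delta z_k=h_-\,\Theta\big(k(z_k-\psi_-)\big)-h_+\,\Theta\big(k(\psi_+-z_k)\big),\qquad z_k\in H^1_0(\Omega),
$$

has a solution, bounded in $W^{2,4}(\Omega)$ uniformly in $k$. On $\{z_k<\psi_--1/k\}$ the function $z_k-\psi_-$ is superharmonic, so this set is empty. Likewise $z_k\le\psi_++1/k$.

A subsequence converges in $C^1(\bar\Omega)$ to a function $z$ which satisfies the asserted inequalities and is harmonic in $\{\psi_-<z<\psi_+\}$. We have $|\nabla z|\le1$ at interior points where $z$ touches $\psi_\pm$, and also on $\partial\Omega$ because $|z|\le\rho$. The maximum principle for $|\nabla z|^2$ gives $|\nabla z|\le1$ everywhere. ∎

To describe the degeneration near the zeros of $f$, set

$$
g=|f|^{1/3},\quad r(x)=\min\{r_0,\operatorname{dist}(x,\{f=0\})\},\quad M(x,s)=\sup_{B_s(x)}g,\quad\Lambda(x)=\sup_{s>r(x)}\frac{M(x,s)}s .
$$

**Lemma 3.2.** $\Lambda\in L^1_{loc}(\mathbb R^d)$.

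*Proof.* Ghisi and Gobbino [10] prove the following. If $F\in C^{2,1}(I)$ on a bounded interval $I$, then $|F|^{1/3}$ is absolutely continuous, and its derivative is bounded in weak $L^{3/2}(I)$ in terms of $|I|$ and $\|F\|_{C^{2,1}}$. Applying this on lines parallel to the axes gives $g\in W^{1,4/3}(\mathbb R^d)$.

It suffices to consider $r(x)<s<r_0$. Then $B=B_s(x)$ contains a zero of $f$. The quadratic Taylor polynomial $q$ of $f$ at this zero satisfies $\big|g-|q|^{1/3}\big|\le Cs$ in $B$. For all polynomials $q$ of degree at most two with a zero in $\bar B$,

$$
\sup_B|q|^{1/3}\le\frac C{|B|}\int_B\Big||q|^{1/3}-\frac1{|B|}\int_B|q|^{1/3}\Big| .
$$

Indeed, for $B=B_1(0)$ those with $\sup_B|q|=1$ form a compact set, on which the integral is continuous and positive. Poincaré's inequality now yields $M(x,s)\le Cs\big(1+|B|^{-1}\int_B|\nabla g|\big)$. The lemma follows from the Hardy–Littlewood maximal theorem in $L^{4/3}$. ∎

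We shall repeatedly combine Fubini's theorem with the following observation. If $s(\cdot)\ge0$ is $\frac12$-Lipschitz and $s(x')>0$, then

$$
c\le\int_{\{x\,:\,|x-x'|<s(x)\}}s(x)^{-d}\,dx\le C. \tag{3.1}
$$

This holds because the domain of integration contains $B_{2s(x')/3}(x')$, and $\frac23s(x')\le s\le2s(x')$ on it.

On $G=\{f>0,\ \rho>-r_0\}$ we introduce the measures

$$
m=|\Delta\phi^+|+\frac{dx}r,\qquad\omega=M(\cdot,r(\cdot))\,m,
$$

and extend them by zero.

**Lemma 3.3.** *The measure $\omega$ is finite, and $E<\infty$. For $x\in\Omega_+$ and $s\le r(x)/8$,*

$$
c\,s^{1-d}m(B_{s/2}(x))\le\operatorname*{osc}_{B_s(x)}\nabla\phi^++\frac s{r(x)}\le C\,s^{1-d}m(B_{4s}(x)). \tag{3.2}
$$

*Proof.* By Lemma 2.2, $|\Delta\phi^+|\le-\Delta\phi^++C/r(x)$ in $B_{r(x)/2}(x)$. Testing with a cut-off function and subtracting a constant from $\nabla\phi^+$ gives the first inequality. The same test shows that $m(B_{r(x)/4}(x))\le Cr(x)^{d-1}$ whenever $f(x)>0$.

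For the second inequality, let $v$ be the convex function $\frac C{r(x)}|\cdot|^2-\phi^+$ minus a supporting affine function at $x$. Then $v\ge0=v(x)$. Its mean $\bar v(\tau)$ over $\partial B_\tau(x)$ is convex in $\tau$, and $v$ is subharmonic. Therefore

$$
\sup_{B_s(x)}|\nabla v|\le\frac1s\sup_{B_{2s}(x)}v\le\frac Cs\,\bar v(3s)\le C\,\bar v'(3s+)\le Cs^{1-d}\,\Delta v(B_{4s}(x)),
$$

which proves (3.2).

On $B_{r(x)/4}(x)$ we have $M(\cdot,r(\cdot))\le M(x,2r(x))\le2r(x)\Lambda(x)$. Thus (3.1) with $s=r/4$ bounds $\omega(G)$ by $C$ times the integral of $\Lambda$ over a bounded set. Finally $e\le Cg\sigma$, so that $\int_{\Sigma\cap\Omega_+}e\,d\mathcal H^{d-1}\le C\omega(G)$. The set $\Omega_-$ is treated in the same way. ∎

We first build a barrier that rounds the ridge on a scale much wider than the optimal one. Fix $T\ge1$ and let $\varepsilon\le1/T$. Define $t(x)>0$ for $x\in\mathbb R^d$ by

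$$
t(x)\,M(x,16\,t(x))=T\varepsilon. \tag{3.3}
$$

Comparison of nested balls shows that $t$ is $\frac1{16}$-Lipschitz. Moreover $t\ge c\varepsilon$ and $gt\le T\varepsilon$ everywhere, and $t\le C$ in $\Omega$. With the $C^{1,1}$ function $H_s(\xi)=|\xi|+\frac1{2s}(s-|\xi|)_+^2$ we set

$$
\psi(x)=\max\Big\{-\rho(x),\ \max_{x'\in\mathbb R^d}\big(\phi^+(x')-H_{t(x')}(x-x')\big)\Big\},\qquad x\in\bar\Omega .
$$

Note that

$$
H_{t(x')}(x-x')=|x-x'|\qquad\text{if }|x-x'|\ge2t(x). \tag{3.4}
$$

**Lemma 3.4.** *We have $\psi\in Z$, $0\le\phi-\psi\le t/2$ and $-\Delta\psi\le C/t$. Furthermore:*

*(i) $\psi=\phi$ in $\Omega_-\cap\{r\ge2t\}$.*

*(ii) $\phi-\psi\le t\beta^2$ in $\Omega_+\cap\{r\ge16t\}$, where $\beta(x)=\operatorname{osc}_{B_{2t(x)}(x)}\nabla\phi^+$.*

*(iii) If $S\subset\Omega_+$ is compact and $\varepsilon$ is small, then $\phi-\psi\le2t(1-|\nabla\psi|)+C_St^2$ a.e. in $S$.*

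*Proof.* All functions in the maximum are 1-Lipschitz and lie below $\phi$, so $\psi\in Z$. The choice $x'=x$ gives $\psi\ge\phi-t/2$. Next,

$$
\Delta_xH_{t(x')}(x-x')\le\frac d{\max\{t(x'),|x-x'|\}}\le\frac{2d}{t(x)},\qquad\Delta\rho\le\frac Ct .
$$

A continuous supremum of subsolutions is a subsolution, so $-\Delta\psi\le C/t$.

(i) This follows from $\phi=\phi^-$ and (3.4), since points of $N_-$ have distance at least $r(x)$ from $x\in\Omega_-$.

(ii) Let $n$ be a value of $\nabla\phi^+$ in $B_{2t}(x)$. In this ball $\nabla\phi^+\cdot n=1-\frac12|\nabla\phi^+-n|^2\ge1-\beta^2/2$ a.e. Hence $\phi^+(x+2tn)\ge\phi(x)+2t-t\beta^2$. Now take $x'=x+2tn$ and use (3.4).

(iii) For small $\varepsilon$ we have $\rho\ge2t$ on $S$. By (3.4) with a nearest boundary point, $\psi(x)$ then equals the inner maximum. Let $x'$ attain it. We may assume $|x-x'|\le t(x')$. Otherwise the segment $[x,x']$ contains a point $x''$ with $|x-x''|=t(x'')$, and this is also a maximizer because $\phi^+$ is 1-Lipschitz.

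Put $t'=t(x')\le\frac{16}{15}t(x)$ and $q=|x-x'|/t'$. If $\psi$ is differentiable at $x$, then $|\nabla\psi(x)|=q$. Let $w(\tau)=\phi(x+\tau(x'-x))$. Since $\partial_sH_s(x-x')=\frac12(1-q^2)$ at $s=t'$, the maximality of $x'$ gives

$$
w'(1-)\ge qt'\Big(q-\frac1{32}(1-q^2)\Big).
$$

By semiconcavity $w(1)-w(0)\ge w'(1-)-C_St^2$. Consequently

$$
\phi(x)-\psi(x)=\frac{t'}2(1+q^2)-\big(w(1)-w(0)\big)\le\frac{17}{32}t'(1-q^2)+C_St^2\le2t(1-q)+C_St^2 .\qquad∎
$$

The next lemma shows that, to leading order, replacing $\phi$ by $\psi$ has a cost only on the ridge.

**Lemma 3.5.** *For fixed $T$ and $0\le\vartheta\in C^0(\bar\Omega)$,*

$$
\limsup_{\varepsilon\to0}\frac1{\varepsilon^2}\int_\Omega f_+\min\{\phi-\psi,\vartheta t\}\le CT^2\int_\Sigma\sqrt\vartheta\,d\omega .
$$

*Proof.* Let $h=\min\{\phi-\psi,\vartheta t\}$, and note that $\varepsilon^{-2}|f|\le T^2g/t^2$. On $\Omega_+\cap\{r<16t\}$ we have $\varepsilon^{-2}fh\le T^2g/t\le16T^2\Lambda$. The indicator function of this set tends to zero pointwise, so its contribution vanishes by Lemma 3.2.

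On $A=\Omega_+\cap\{r\ge16t\}$, Lemma 3.4(ii) gives $h\le t\beta\sqrt{h/t}$. For $x\in A$ we also have $g(x)\le M(x',r(x'))$ whenever $|x-x'|<8t(x)$. Hence (3.2) yields

$$
\varepsilon^{-2}fh\le CT^2\sqrt{h/t}\ \,t^{-d}\,\omega(B_{8t}(x))\qquad\text{on }A.
$$

By (3.1) with $s=8t$,

$$
\frac1{\varepsilon^2}\int_Afh\le CT^2\int_GS_\varepsilon\,d\omega,\qquad S_\varepsilon(x')=\sup\big\{\sqrt{h(x)/t(x)}\ \big|\ x\in A,\ |x-x'|<8t(x)\big\}\le1,
$$

with $\sup\emptyset=0$. Fix $x'\in G$. The points $x$ in the supremum satisfy $t(x)\le2t(x')\to0$. There are four cases.

- If $x'\notin\bar\Omega$, then $S_\varepsilon(x')=0$ for small $\varepsilon$.
- If $\phi^+$ is differentiable at $x'$, then $S_\varepsilon(x')\to0$ by (S1), since $h/t\le\beta^2$.
- Let $x'\in\partial\Omega$ be a point of nondifferentiability. As $\phi^+=0$ on $\partial\Omega$, all supergradients at $x'$ are normal to $\partial\Omega$. The extreme ones have length one, so $-\nabla\rho(x')\in D^+\phi^+(x')$. Hence $h\le\phi+\rho=O(|x-x'|^2)=O(t^2)$, and again $S_\varepsilon(x')\to0$.
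- If $x'\in\Sigma$, then $\limsup S_\varepsilon(x')\le\sqrt{\vartheta(x')}$.

Since $\omega$ is finite, Fatou's lemma completes the proof. ∎

The optimal profile will be inserted by mollification. Let $k\in C_c^\infty(B_1(0))$ be a radial probability density with one-dimensional marginal $\bar k$. Put $A_1=\int\tau^2\bar k(\tau)\,d\tau$, $A_2=\int\bar k^2$, $k_s=s^{-d}k(\cdot/s)$ and $\phi_s=k_s*\phi^+$.

**Lemma 3.6.** *Let $0\le\chi\in C_c^0(\Omega_+)$. As $s\to0$ we have $\phi_s\le\phi+O(s^2)$ on $\operatorname{supp}\chi$, and*

$$
\limsup\frac1{s^2}\int\chi\,|\phi-\phi_s|\le\frac{A_1}2\int\chi\,d|\Delta\phi|,\qquad
\limsup s\int\chi\,|\Delta\phi_s|^2\le A_2\int_\Sigma\chi\,\sigma^2\,d\mathcal H^{d-1}.
$$

*Proof.* Let $N$ be the fundamental solution of $-\Delta$ and $\kappa=N-N*k$. Then $\kappa\ge0$ is supported in $B_1(0)$, $\int\kappa=A_1/2$, and $\phi_s-\phi=s^2\kappa_s*\Delta\phi$. This gives the first two assertions.

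For the last one,

$$
s\int\chi|\Delta\phi_s|^2\le\int I_s\,d|\Delta\phi|,\qquad I_s=s\,k_s*\big(\chi\,(k_s*|\Delta\phi|)\big).
$$

By (3.2) and (S1), the functions $I_s$ are uniformly bounded and tend to zero off $\Sigma$. By (S2) and (S3), they tend to $\chi\sigma\int k(\xi)\bar k(\xi\cdot\nu)\,d\xi=A_2\chi\sigma$ at $\mathcal H^{d-1}$-a.e. point of $\Sigma$. Dominated convergence finishes the proof. ∎

**Proposition 3.7.** *For every $\eta>0$ there are $z_\varepsilon\in Z\cap H^2(\Omega)$ with $\|\Delta z_\varepsilon\|_{L^\infty}=O(1/\varepsilon)$ and $\limsup_{\varepsilon\to0}F_\varepsilon(z_\varepsilon)\le E+\eta$.*

*Proof.* Fix $T\ge1$ and $\gamma\in(0,\frac12)$. The constants $C$ below do not depend on them, and $\varepsilon$ is taken small after all other choices.

*Step 1: choices.* The radial densities $\frac3{4\pi}1_{B_1}$ for $d=3$ and $\frac3{2\pi}(1-|x|^2)_+^{1/2}$ for $d=2$ have the marginal $\frac34(1-\tau^2)_+$. By approximating them we find $k$ with $A_1\le\frac15(1+\gamma)$ and $A_2\le\frac35(1+\gamma)$.

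Choose finitely many disjoint compact sets $\Sigma_j\subset\Sigma\cap\Omega_+$ and numbers $\ell_j>0$ such that

$$
\omega\Big(\Sigma\setminus\bigcup_j\Sigma_j\Big)\le\gamma,\qquad(1+\gamma)^{-1}\le\ell_j/\ell\le1+\gamma\quad\text{on }\Sigma_j .
$$

Take $\chi_j\in C_c^\infty(\Omega_+)$ with disjoint supports, $0\le\chi_j\le1-\gamma$ and $\chi_j=1-\gamma$ on $\Sigma_j$. By (2.5) and (S2), the supports can be taken so close to $\Sigma_j$ that

$$
\sum_j\Big(\frac{A_1\ell_j^2}2\int\chi_jf\,d|\Delta\phi|+\frac{A_2}{2\ell_j}\int_\Sigma\chi_j\sigma^2\,d\mathcal H^{d-1}\Big)\le(1+\gamma)^3\int_{\Sigma\cap\Omega_+}e\,d\mathcal H^{d-1}+\gamma. \tag{3.5}
$$

*Step 2: the barriers.* Put $\zeta_j=\phi_{\ell_j\varepsilon}-\gamma\varepsilon$ and

$$
\psi_-=\psi+\sum_j\chi_j\,(\zeta_j-\psi)_+ .
$$

On $\operatorname{supp}\chi_j$ we have $t=O(\varepsilon)$, $|\zeta_j-\psi|=O(\varepsilon)$ and $\zeta_j\le\phi-\gamma\varepsilon/2$. In particular $\psi_-\le\phi$.

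Where $\zeta_j>\psi$ in $\operatorname{supp}\chi_j$, we have $\phi-\psi\ge\gamma\varepsilon/2$. Lemma 3.4(iii) then gives $|\nabla\psi|\le1-c'$ with $c'>0$ independent of $\varepsilon$, and so

$$
|\nabla\psi_-|\le(1-\chi_j)(1-c')+\chi_j+O(\varepsilon)\le1-\gamma c'+O(\varepsilon)\le1 .
$$

Hence $\psi_-\in Z$.

The function $\psi_-$ is the maximum of $\psi$ and the functions $(1-\chi_j)\psi+\chi_j\zeta_j$. In the Laplacians of the latter, the terms containing derivatives of $\chi_j$ are $O(1)$, hence at most $1/t$. Thus

$$
-\Delta\psi_-\le\frac Ct+\sum_j\chi_j|\Delta\zeta_j| .
$$

In $\Omega_-\cap\{r>2t\}$ we have $\psi_-=\phi$, and there the better bound $-\Delta\psi_-\le C/r$ holds.

The same construction for $(-f,-\phi)$, followed by a change of sign, gives $\psi_+\ge\phi$. Let $\Gamma$ be the sum of the terms $\chi_j|\Delta\zeta_j|$ from both constructions. Lemma 3.1 provides $z=z_\varepsilon\in Z\cap H^2(\Omega)$ with

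$$
\psi_-\le z\le\psi_+,\qquad|\Delta z|\le\frac Ct+\Gamma,\qquad\pm\Delta z\le\frac Cr\ \text{ in }\Omega_\pm\cap\{r>2t\}. \tag{3.6}
$$

In particular $\|\Delta z\|_{L^\infty}=O(1/\varepsilon)$.

*Step 3: the quadratic term.* Let $R=\max\{r,8t\}$. We claim that for all $x\in\mathbb R^d$

$$
\int_{\Omega\cap B_{R(x)/4}(x)}|\Delta z|\le CR(x)^{d-1}. \tag{3.7}
$$

If $r(x)\ge8t(x)$, then $f$ has one sign and $r>2t$ on $B_{R(x)/2}(x)$. We test the one-sided bound in (3.6) with a cut-off function and use $|\nabla z|\le1$, also in the boundary term. This gives (3.7). If $r(x)<8t(x)$, then $t\ge\frac78t(x)$ and $r\le12t$ on $B_{R(x)/4}(x)$. For small $\varepsilon$ the set $\{r\le12t\}$ does not meet $\operatorname{supp}\Gamma$, so $|\Delta z|\le C/R(x)$ there, and (3.7) holds again.

By (3.3), $\varepsilon/t\le M(x,3R(x))/T\le3R(x)\Lambda(x)/T$ on $B_{R(x)/4}(x)$. The centres of those balls which meet $\Omega$ lie in a fixed bounded set. Hence (3.1) with $s=R/4$, (3.7) and Lemma 3.2 give $\varepsilon\int_\Omega|\Delta z|/t\le C/T$. Since (3.6) implies $|\Delta z|^2\le\Gamma^2+2C|\Delta z|/t$, we obtain

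$$
\frac\varepsilon2\int_\Omega|\Delta z|^2\le\frac\varepsilon2\int_\Omega\Gamma^2+\frac CT. \tag{3.8}
$$

*Step 4: the linear term.* By (3.6),

$$
W-\int_\Omega fz\le\int_\Omega f_+(\phi-\psi_-)+\int_\Omega f_-(\psi_+-\phi).
$$

With $\chi=\sum_j\chi_j$ and $\vartheta=1-\chi+C\gamma$ we have

$$
\phi-\psi_-=(1-\chi)(\phi-\psi)+\sum_j\chi_j\min\{\phi-\psi,\phi-\zeta_j\}\le\min\{\phi-\psi,\vartheta t\}+\sum_j\chi_j|\phi-\phi_{\ell_j\varepsilon}| .
$$

By Step 1, $\int_\Sigma\sqrt\vartheta\,d\omega\le C\sqrt\gamma$. We now apply Lemmas 3.5 and 3.6 and (3.5) for both signs. Together with (3.8) this yields

$$
\limsup_{\varepsilon\to0}F_\varepsilon(z_\varepsilon)\le(1+\gamma)^3E+2\gamma+CT^2\sqrt\gamma+\frac CT .
$$

It remains to take $\gamma=T^{-6}$ and $T$ large. ∎

## 4 Asymptotic analysis

The lower bound needs only continuity of $f$. Its proof follows the blow-up method of Fonseca and Müller [9]. We call $\Phi\in C^1(\mathbb R)$ *admissible* if $\Phi(0)=0$ and $|\Phi'(v)|\le C_\Phi|v|$ for all $v$.

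**Lemma 4.1.** *Let $f\in C^0(\bar\Omega)$ and $z_\varepsilon\in Z\cap H^2(\Omega)$. Then $\liminf_{\varepsilon\to0}F_\varepsilon(z_\varepsilon)\ge E$. If $F_\varepsilon(z_\varepsilon)\to E<\infty$, then for every admissible $\Phi$*

$$
\frac1\varepsilon\,\Phi(-\varepsilon\Delta z_\varepsilon)\,dx\ \overset*\rightharpoonup\ \Big(\int_{\mathbb R}\Phi(P_x(\tau))\,d\tau\Big)\,\mathcal H^{d-1}\llcorner\Sigma\qquad\text{in }\mathcal M(\bar\Omega). \tag{4.1}
$$

*Proof.* It suffices to argue along subsequences on which $F_\varepsilon(z_\varepsilon)$ has a finite limit and $z_\varepsilon$ converges uniformly. The limit $\phi$ is then a potential, and $z_\varepsilon^\pm\to\phi$ uniformly in $\bar\Omega$.

For $z\in H^2\cap H^1_0$, the integrals of $|D^2z|^2$ and $|\Delta z|^2$ differ by at most $C\int_{\partial\Omega}|\nabla z|^2$, see [12, Section 3.1]. By (2.4), the nonnegative measures

$$
\lambda_\varepsilon=\Big(\frac{f_+(z_\varepsilon^+-z_\varepsilon)+f_-(z_\varepsilon-z_\varepsilon^-)}{\varepsilon^2}+\frac\varepsilon2|D^2z_\varepsilon|^2\Big)dx
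$$

therefore have mass at most $F_\varepsilon(z_\varepsilon)+C\varepsilon$. We may assume $\lambda_\varepsilon\overset*\rightharpoonup\lambda$.

Fix $x_0\in\Sigma\cap\Omega_+$ at which (S2) and (S3) hold, and write $\sigma,\nu,e,P$ for the quantities at $x_0$. The endpoints of $D^+\phi(x_0)$ are unit vectors with $\nu$-components $\pm\sigma/2$, and they are its only unit vectors. Let $0<\eta<\sigma/4$ and

$$
B'=\{\xi\perp\nu\,|\,|\xi|<s\},\qquad Q=\{x_0+\xi+\tau\nu\,|\,\xi\in B',\ |\tau|<s\}.
$$

By (S1) and Lemma 2.2(ii), the following hold if first $s$ and then $\varepsilon$ is small enough:

- $(1+\eta)f\ge f(x_0)$ in $Q$;
- a.e. in $Q$, the derivative $\partial_\nu z_\varepsilon^+$ is within $\eta$ of $\sigma/2$ or of $-\sigma/2$;
- for each $\xi\in B'$, the function $w(\tau)=z_\varepsilon^+(x_0+\xi+\tau\nu)$ satisfies $w(0)>w(\pm s/2)$.

Since $w$ is semiconcave, $w'$ cannot jump upwards. For a.e. $\xi$ there is thus a point $\tau_0(\xi)\in(-s/2,s/2)$ such that $w'\ge\sigma/2-\eta$ to its left and $w'\le-\sigma/2+\eta$ to its right.

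On this line put $P_\varepsilon(\tau)=P((\tau-\tau_0)/\varepsilon)$. It has compact support in $(-s,s)$, and $-P_\varepsilon''\le f(x_0)/\varepsilon^2$ as a distribution. As $w\ge z_\varepsilon$, we obtain

$$
\frac{1+\eta}{\varepsilon^2}\int f(w-z_\varepsilon)\,d\tau\ge\int P_\varepsilon'\,(w'-\partial_\nu z_\varepsilon)\,d\tau\ge(\sigma-2\eta)P(0)+\int P_\varepsilon\,\partial_\nu^2z_\varepsilon\,d\tau .
$$

With $v_\varepsilon=-\varepsilon\Delta z_\varepsilon$ we have, pointwise,

$$
P_\varepsilon\,\partial_\nu^2z_\varepsilon+\frac\varepsilon2|D^2z_\varepsilon|^2=\frac{|\varepsilon D^2z_\varepsilon+P_\varepsilon\,\nu\otimes\nu|^2-P_\varepsilon^2}{2\varepsilon}\ge\frac{(v_\varepsilon-P_\varepsilon)^2}{2d\,\varepsilon}-\frac{P_\varepsilon^2}{2\varepsilon}.
$$

We integrate over $Q$ and use (2.5) to find

$$
(1+\eta)\lambda_\varepsilon(Q)\ge\big(e-2\eta P(0)\big)|B'|+\frac1{2d\,\varepsilon}\int_Q(v_\varepsilon-P_\varepsilon)^2. \tag{4.2}
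$$

Use only radii $s$ with $\lambda(\partial Q)=0$, and let $\varepsilon$, $s$ and $\eta$ tend to zero in this order. By (S3), the density of $\lambda$ at $x_0$ is at least $e$. The same holds in $\Omega_-$. Hence $\lambda\ge e\,\mathcal H^{d-1}\llcorner\Sigma$, which proves the first assertion.

If $F_\varepsilon(z_\varepsilon)\to E<\infty$, it follows that $\lambda=e\,\mathcal H^{d-1}\llcorner\Sigma$. Any weak-$*$ limit $\lambda_\Phi$ of $\varepsilon^{-1}\Phi(v_\varepsilon)\,dx$ satisfies $|\lambda_\Phi|\le dC_\Phi\lambda$, so it has a density with respect to $\mathcal H^{d-1}\llcorner\Sigma$. For small $s$, (4.2) now gives

$$
\limsup_{\varepsilon\to0}\frac1\varepsilon\int_Q(v_\varepsilon-P_\varepsilon)^2\le C(x_0)\,\eta\,|B'| .
$$

Since $|\Phi(v)-\Phi(\tilde v)|\le C_\Phi(|v|+|\tilde v|)|v-\tilde v|$, the Cauchy–Schwarz inequality yields

$$
\Big|\lambda_\Phi(Q)-|B'|\int_{\mathbb R}\Phi(P)\,d\tau\Big|\le C(x_0,\Phi)\sqrt\eta\,|B'| .
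$$

By (S3), this identifies the density of $\lambda_\Phi$ almost everywhere and proves (4.1). ∎

**Theorem 4.2.** *Let $a<0<b$, $\alpha>0$ and $y_0\in C^{2,1}(\bar\Omega)$. Then $E<\infty$, and as $\delta\to0$ the solution of (2.1) has the following properties.*

*(i) The optimal value satisfies*

$$
J(u_\delta)=\frac12\|y_0\|^2-W\delta+\alpha^{2/3}E\,\delta^{5/3}+o(\delta^{5/3}).
$$

*(ii) For every admissible $\Phi$, and with $\varepsilon=(\alpha\delta)^{1/3}$, the measures $\varepsilon^{-1}\Phi(\varepsilon u_\delta/\delta)\,dx$ converge weakly-$*$ to the right-hand side of (4.1). In particular,*

$$
\delta^{-5/3}u_\delta^2\,dx\ \overset*\rightharpoonup\ \frac43\,\alpha^{-1/3}\,e\,\mathcal H^{d-1}\llcorner\Sigma\qquad\text{in }\mathcal M(\bar\Omega).
$$

*(iii) For any choice of multipliers,*

$$
\mu_\delta(\bar\Omega)=W-\frac53\,\alpha^{2/3}E\,\delta^{2/3}+o(\delta^{2/3}).
$$

*Proof.* The case $y_0\equiv0$ is trivial. Otherwise $E<\infty$ by Lemma 3.3. Let $z_\varepsilon$ be as in Proposition 3.7. The control $-\delta\Delta z_\varepsilon$ is $O(\delta^{2/3})$ in $L^\infty(\Omega)$, so it is feasible for small $\delta$. By (2.3) and optimality,

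$$
F_\varepsilon(y_\delta/\delta)\le F_\varepsilon(z_\varepsilon)+O(\varepsilon).
$$

Since $\eta$ in Proposition 3.7 is arbitrary, Lemma 4.1 gives $F_\varepsilon(y_\delta/\delta)\to E$. Now (i) follows from (2.3), and (ii) from (4.1) and (2.5).

By (2.2), $u_\delta$ minimizes the convex functional $J(u)+\int_{\bar\Omega}\nabla y\cdot d\boldsymbol\mu_\delta$ over $K$. Comparing with $u_{\delta'}$ gives

$$
(\delta'-\delta)\,\mu_\delta(\bar\Omega)\ge J(u_\delta)-J(u_{\delta'})\qquad\forall\,\delta'>0 .
$$

Insert (i) with $\delta'=(1\pm\eta)\delta$. Letting first $\delta\to0$ and then $\eta\to0$ proves (iii). ∎

Part (ii) says that, to leading order, the values of $u_\delta$ are distributed like those of a parabola across the ridge, with half-width $\varepsilon\ell$ and height $\varepsilon^2\ell^2y_0/(2\alpha)$.

**Remark 4.3.** The multipliers approach optimal transport flows. Testing (2.2) with $y_\delta$ gives $-\int_\Omega p\,u_\delta\le W\delta$. The projection formula bounds $-p\,u_\delta$ from below by a positive multiple of $\min\{p^2,|p|\}$, so $p\to0$ in $L^1(\Omega)$. Every weak-$*$ limit $\boldsymbol\mu$ of $\boldsymbol\mu_\delta$ therefore solves $-\operatorname{div}\boldsymbol\mu=y_0$ in $\Omega$ and has mass at most $W$. No solution has smaller mass, because $Z\cap C_c^\infty(\Omega)$ is uniformly dense in $Z$.

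## 5 Examples

If $y_0>0$, then $\phi=\rho$ and $\Sigma$ is the medial axis of $\Omega$. For $y_0\equiv1$ on the planar annulus $R_1<|x|<R_2$, the ridge is the middle circle and $\sigma=2$. Hence

$$
W=\frac\pi4(R_1+R_2)(R_2-R_1)^2,\qquad E=\frac{3^{5/3}}5\,\pi\,(R_1+R_2).
$$

For a ball with $y_0>0$ the ridge is a point. Then $E=0$, and Theorem 4.2(i) only says that the remainder after the linear term is $o(\delta^{5/3})$.

Next let $\Omega=B_1(0)\subset\mathbb R^2$ and $y_0(x)=x_1$. The part of $z\in Z$ that is odd in $x_1$ lies in $Z$, gives the same value of $\int_\Omega y_0z$, and vanishes for $x_1=0$. Hence $\phi=\operatorname{sgn}(x_1)\min\{|x_1|,1-|x|\}$ is a potential. The ridge consists of the two arcs $|x_1|=\frac12(1-x_2^2)$, on which $\sigma=2(1+x_2^2)^{-1/2}$. These arcs run into the points where the zero set of $y_0$ meets $\partial\Omega$. Integration gives

$$
W=\frac4{15},\qquad E=\frac{6^{5/3}}5\int_0^1\Big(\frac{1-s^2}{1+s^2}\Big)^{1/3}ds .
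$$

Our last example shows that the smoothness assumption in Theorem 4.2 is sharp in the scale of Hölder spaces.

**Theorem 5.1.** *On every $\Omega$ as in Section 2 there is a desired state $y_0$, belonging to $C^{2,\theta}(\bar\Omega)$ for all $\theta<1$, such that*

$$
\delta^{-5/3}\Big(J(u_\delta)-\frac12\|y_0\|^2+W\delta\Big)\to\infty\qquad\text{as }\delta\to0 .
$$

*Proof.* Choose $h\in C_c^\infty(1,3)$ with $h\le0$ on $(1,2)$, $h\ge0$ on $(2,3)$ and $h'(2)>0$. Put $Y=\operatorname{div}\big(h(|x|)\,x/|x|\big)$. For 1-Lipschitz $z$ we have

$$
\int Yz=-\int h(|x|)\,\frac x{|x|}\cdot\nabla z\le\int|h(|x|)|\,dx,
$$

with equality for $z=(1-||x|-2|)_+$. Moreover $Y=h'(2)>0$ on $|x|=2$.

Cut a cube in $\Omega$ into slabs with thickness proportional to $n^{-2}$, $n\in\mathbb N$. For each large $n$, place at least $c\,n^{-2}2^{nd}$ disjoint balls $B_{3s_i}(x_i)$ with $s_i=2^{-n}$ in the $n$-th slab. Define

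$$
y_0(x)=\sum_is_i^3\,|\log s_i|^3\ Y\Big(\frac{x-x_i}{s_i}\Big).
$$

The supports are disjoint and $s_i^{1-\theta}|\log s_i|^3$ is bounded, so $y_0\in C^{2,\theta}(\bar\Omega)$ for every $\theta<1$.

The function $\phi=\sum_i\big(s_i-\big||x-x_i|-2s_i\big|\big)_+$ lies in $Z$ and maximizes each term separately. It is therefore a potential. Its ridge contains the spheres $|x-x_i|=2s_i$, on which $\sigma=2$. Consequently

$$
E\ge c\sum_is_i^{\,d-1}\,s_i\,|\log s_i|\ge c\sum_{n\ge n_0}\frac1n=\infty,
$$

and the assertion follows from Lemma 4.1 and (2.3). ∎
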